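# The Worst-Case Cost of Two-Sided Censoring in Bayesian Dynamic Pricing with Regular Demand: Each Unit Removes a Logarithm

Claude

*Autonomous unpublished manuscript*

---

A seller offers $q$ units to $T$ customers whose willingness to pay (WTP) has an unknown distribution, and observes only who buys. We determine the worst-case fraction of revenue that a Bayes-optimal seller retains, relative to one who observes every WTP. We assume that the candidate distributions are regular, that the attainable revenue is known within a factor $H$, and that $T\ge\log H$. For each fixed $q\ge2$, the fraction is $(1+o(1))\log^{(q+1)}H/\log^{(q)}H$ as $H\to\infty$, where $\log^{(q)}$ is the $q$-fold iterated logarithm. If $q\sim\beta\log^*H$, it tends to $\max\{0,1-1/\beta\}$. Censoring therefore costs asymptotically $\log^*H$ units of inventory. We also show that, for any prior with finite mean WTP and fixed $q$, a state of dimension polylogarithmic in $T$ suffices for near-optimal pricing. For priors over regular distributions on $[1,H]$ with $T\ge\log H$, the two results give a $(1-\varepsilon)$-optimal policy at every inventory level, using a number of one-period integrals that is quasi-polynomial in $T$.

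---

Key words: Dynamic pricing, two-sided censoring, scarce inventory, value of information, approximation schemes.

## 1. Introduction

A dealer has three copies of a rare print and expects thousands of visitors to her website. She has a fair idea of what a typical visitor would pay, but her revenue depends on the few who would pay far more. How should she look for them? A refusal at a high price tells her almost nothing. An acceptance tells her a good deal, but it costs a third of her stock. How much better off would she be if visitors simply disclosed their willingness to pay (WTP)? And how many copies would she need before that disclosure stopped mattering?

Chen (2014) models this situation as a Bayesian dynamic program in which each posted price censors the customer's WTP from the left or from the right. He shows that the optimal revenue $V$ is at most the revenue $V^r$ under right-censoring only, which in turn is at most the revenue $V^e$ under exact observation. He also points out that the state dimension grows linearly with the horizon, and proposes heuristics. In his experiments, the error bounds are widest when inventory is scarce. His work leaves two questions. How large can the loss from censoring be? And can the general problem be solved with a performance guarantee?

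We address both questions for regular WTP distributions, with no parametric assumption. Let $q$ be the inventory and $T$ the number of customers. Suppose that the seller knows her full-information revenue within a factor $H$, and that $T\ge\log H$. We make three contributions.

First, we find the exact asymptotic cost of censoring for every fixed $q\ge2$. As $H\to\infty$,

$$\inf_{\text{priors}}\frac{V}{V^e}=(1+o(1))\,\frac{\log^{(q+1)}H}{\log^{(q)}H}.$$

Each additional unit takes one more logarithm of the loss factor, and no fixed inventory makes that factor bounded. The guarantee is attained by a simple markdown policy. The matching bound holds against all policies, and it needs only a one-parameter, stochastically ordered family of distributions.

Second, we locate the inventory level at which censoring ceases to matter. Let $\log^*H$ be the number of logarithms needed to bring $H$ down to one. A policy that ignores the shape of the prior earns at least a fraction $1-\log^*H/q-O(q^{-1/6})$ of the full-information revenue, however large the market is. The term $\log^*H/q$ is sharp, including its coefficient: when $q\sim\beta\log^*H$, the worst-case fraction tends to $\max\{0,1-1/\beta\}$. The unbounded loss is due to left-censoring, since right-censoring alone costs at most a constant factor.

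Third, we give an approximation scheme. For any prior with finite mean WTP, regular or not, the refused prices can be compressed into a short summary. For fixed inventory and accuracy, its length is polylogarithmic in $T$. This handles small inventories, and our second result handles the rest. For priors over regular distributions on $[1,H]$, we obtain a $(1-\varepsilon)$-optimal policy for every $q$ from a quasi-polynomial number of one-period integrals.

### 1.1 Literature Review

Bayesian pricing from purchase decisions goes back to Lazear (1986), Kandel (1990) and Cope (2007). Braden and Freimer (1991) explain why simple conjugate priors are unavailable. Later computational work includes Chhabra et al. (2018) and Wu (2019). Araman and Caldentey (2009) and Farias and Van Roy (2010) instead treat an unknown arrival rate with a known WTP distribution. We know of no earlier approximation scheme for general priors over WTP distributions.

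The closest results concern posted prices with limited supply. For a single unit, Babaioff et al. (2011) show that no constant fraction of the full-information revenue can be guaranteed for unrestricted distributions, even with a prior. They obtain a constant fraction under a monotone hazard rate (MHR). Our policies use their device of a geometrically descending price ladder. For $q$ units and WTP in $[0,1]$, Babaioff et al. (2015) prove additive regret $O((q\log T)^{2/3})$ for regular demand. They note that this is uninformative when $q=O(\log^2T)$, and they remove the dependence on $T$ only under MHR. Our results concern this small-inventory range. They are multiplicative, so they remain informative when revenue is far below the top of the price range. Kleinberg and Leighton (2003) and Besbes and Zeevi (2009) treat inventory proportional to the market size.

Two recent papers study binary feedback without an inventory constraint. Tang et al. (2026) count the price queries needed for a multiplicative approximation, and Dai et al. (2026) show that small menus recover the regret rates of exact observation. In our problem, the scarce resource is the number of queries that are answered positively.

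Iterated logarithms also appear in Cheung et al. (2017), where $m$ price changes yield additive regret of order $\log^{(m)}T$ with unlimited stock and finitely many demand curves. They appear as well in learning with few rounds of adaptivity (Agarwal et al. 2017). Here prices may change in every period, and the loss is multiplicative. Our impossibility proof is in the spirit of round elimination (Miltersen et al. 1998). Our summary of refused prices is a merge-and-reduce quantile summary of the kind used by Zhang and Wang (2007). What we add is that it approximates the likelihood under all distributions at once.

We formulate the problem in §2 and determine the cost of censoring in §3. The approximation scheme is in §4, and §5 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

There are $T\ge2$ customers and $q\le T$ units, with no salvage value. Given a parameter $\theta$, the customers' WTPs $X_1,\dots,X_T\ge0$ are independent and identically distributed. Write $\bar F(p|\theta)=\Pr(X\ge p\mid\theta)$ and $F=1-\bar F$. The parameter has prior $\pi$ on an arbitrary measurable space. Densities are not required. We allow the price $\infty$, which is always refused.

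The seller observes only purchase decisions. With unnormalized priors and $t$ customers to go, the optimality equations of Chen (2014) are

$$V_t(q,\pi)=\sup_{p}\Big\{R(p,\pi)+V_{t-1}\big(q,F(p|\cdot)\pi\big)+V_{t-1}\big(q-1,\bar F(p|\cdot)\pi\big)\Big\},\tag{1}$$

where $R(p,\pi)=p\int\bar F(p|\theta)\pi(d\theta)$ and $V_0(\cdot,\cdot)=V_t(0,\cdot)=0$. Equivalently, $V_T(q,\pi)$ is the supremum of expected revenue over policies. Deterministic policies suffice.

We use three benchmarks.

- In the *right-censored* system, with value $V^r_T(q,\pi)$, each customer who refuses reveals her WTP.
- In the *exact-observation* system, with value $V^e_T(q,\pi)$, every customer reveals her WTP after deciding.
- In the *full-information* system, $\theta$ is known from the start. Its optimal revenue is $J(\theta)$, and $V^{FI}_T(q,\pi)=\int J(\theta)\pi(d\theta)$.

We drop the arguments when they are clear. Information can be ignored, so

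$$V\le V^r\le V^e\le V^{FI}.\tag{2}$$

For $x\in(0,1]$, let $P(x)=\sup\{p:\bar F(p)\ge x\}$ and $\rho(x)=xP(x)$. Thus $\bar F(p)\ge x$ exactly when $p\le P(x)$. A distribution is *regular* if $\rho$ is concave. This is the usual concavity condition of Myerson (1981) and Gallego and van Ryzin (1994). It holds for all MHR distributions, such as the exponential, and for Pareto distributions with index at least one.

Let $H\ge3$. We call a prior *$H$-regular* if each of its distributions is regular and there is a number $A>0$ with

$$A\le J(\theta)\le AH\quad\text{for all }\theta.$$

For example, any prior over regular distributions on $[1,H]$ is $H$-regular, with $A=q$. Unbounded supports are also allowed. An infimum over such priors ranges over the family of distributions as well.

Logarithms are natural. We write $L_j=\log^{(j)}H$ and $\log^*H=\min\{j:L_j\le1\}$. The following lemma collects the properties that our policies use.

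**Lemma 1.** *Consider a regular distribution with full-information revenue $J\in(0,\infty)$.*

*(a) Under any policy, a sale at a price of at least $J/\delta$ occurs with probability at most $\delta$.*

*(b) If $y\le x$, then $\rho(x)\ge(1-x)\rho(y)$. Moreover, $J\le T\sup_{x\le q/T}\rho(x)$.*

*(c) If $0<p<J/q$ and $u=(J-qp)/(Tp)$, then $F(p)^n\le1/(1+nu)$ for all $n\ge1$.*

## 3. The Cost of Censoring

With one unit, the first sale ends the problem, so nothing learned from a sale can be used. Our main theorems describe what happens with more units.

**Theorem 1.** *Fix $q\ge2$, and let $V^\bullet$ be any of $V^r$, $V^e$ and $V^{FI}$. As $H\to\infty$, uniformly in $T\ge\log H$,*

$$\inf_{\pi\ H\text{-regular}}\frac{V_T(q,\pi)}{V_T^\bullet(q,\pi)}=(1+o(1))\,\frac{L_{q+1}}{L_q}.$$

**Theorem 2.** *(a) There is an absolute constant $C$ with the following property. Whenever $T\ge\log H$, a policy depending only on $(q,T,A,H)$ has expected revenue at least*

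$$\Big(1-\frac{\log^*H}{q}-Cq^{-1/6}\Big)J$$

*under every regular distribution with $J\in[A,AH]$.*

*(b) Let $H\to\infty$ and $q/\log^*H\to\beta\in(0,\infty)$. For each of the three benchmarks, uniformly in $T\ge\log H$,*

$$\inf_{\pi\ H\text{-regular}}\frac{V_T(q,\pi)}{V_T^\bullet(q,\pi)}\longrightarrow\max\Big\{0,\,1-\frac1\beta\Big\}.$$

A large $H$ need not mean ignorance about the typical customer. In a large market, uncertainty about the upper tail is enough.

**Corollary 1.** *Consider priors over regular distributions whose medians $P(1/2)$ all lie in $[1,2]$. For this class, Theorems 1 and 2(b) hold as $T\to\infty$, with $H$ replaced by $T$.*

### 3.1 Value Function Lower Bounds

The basic step spends one unit to narrow the range of $J$. Suppose that $J\in[A,Ae^K]$ with $K\ge1$. We call $K$ the *width* of this range. Given $\delta\in(0,1/2)$, set

$$N=\lceil\delta T\rceil,\quad g=\min\{N,\lceil K\rceil\},\quad n=\lfloor N/g\rfloor,\quad d=K/g,\quad c=q+\frac{T}{n\delta}.$$

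A *probe* offers the prices $Ae^{K-id}/c$, for $i=1,\dots,g$, to $n$ customers each. It stops at the first sale. If that sale is at price $\hat p$, it returns $A'=\delta\hat p$. If there is no sale, it returns $A'=A$.

**Lemma 2.** *A probe uses at most one unit and $\lceil\delta T\rceil$ customers. If the distribution is regular and $J\in[A,Ae^K]$, then with probability at least $1-2\delta$ we have $J\in[A',A'e^{\psi(K)}]$, where*

$$\psi(K)=\log K+\frac{K}{\delta T}+\log\frac{14q}{\delta^3}.$$

To see why a logarithm appears, ignore $q$ and $\delta$. Each of the $K$ prices is shown to about $T/K$ customers. By regularity, lowering the price raises demand roughly in proportion or faster. The ladder therefore overshoots $J$ by a factor of at most about $K$, and a range of ratio $e^K$ becomes a range of ratio about $K$.

For Theorem 1, we run $q-1$ probes and sell the last unit by a coarser markdown. For Theorem 2(a), we run $\log^*H$ probes, test a short list of prices, and commit to the best one.

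**Proposition 1.** *Fix $q\ge2$ and let $T\ge\log H$. A policy depending only on $(q,T,A,H)$ earns at least $(1-o(1))(L_{q+1}/L_q)J$ in expectation under every regular distribution with $J\in[A,AH]$. The $o(1)$ term depends only on $q$ and $H$.*

### 3.2 Value Function Upper Bounds

We now build a demand curve in $m$ layers, each governed by one digit of the unknown parameter. With high probability, the $j$th sale reveals nothing beyond the first $j$ digits.

Let $T\ge\log H$. Choose integers $m,k$ and a real number $\zeta$ such that

$$k\ge30,\qquad2\le m\le k,\qquad1/k\le\zeta\le k,\qquad k+7\log k\le L_m.\tag{3}$$

Set $w_m=1$ and $w_{m-1}=k_m=k$. For $j=m-1,\dots,1$, define

$$z_j=k^2e^{w_j},\qquad k_j=\lceil k^3z_j\rceil,\qquad w_{j-1}=k_jw_j.$$

Also set $z_0=T$ and $z_m=\zeta$. Each $\theta\in\{0,\dots,w_0-1\}$ has a unique expansion $\theta=\sum_{j=1}^mi_jw_j$ with digits $i_j\in\{0,\dots,k_j-1\}$. Let

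$$r_j=k^2\exp\Big(w_0-\sum_{l\le j}i_lw_l\Big),\qquad r=r_m.$$

Under $\theta$, a customer's WTP is $Q(U)$, where $U$ is uniform on $(0,T)$ and

$$Q(z)=1+\int_z^T\phi(y)\,dy,\qquad\phi(y)=\begin{cases}r_j/y^2&\text{if }z_j<y\le z_{j-1},\ 1\le j\le m,\\ r/\zeta^2&\text{if }y\le\zeta.\end{cases}\tag{4}$$

Thus $Q(z)$ is the price that $z$ of the $T$ customers are expected to accept. Write $b_j=Q(z_j)$, and let $\bar p=Q(0)$ be the highest WTP. The part of the curve with prices up to $b_j$ depends only on $i_1,\dots,i_j$.

**Lemma 3.** *Under (3), we have $z_j\le z_{j-1}/2$ for $1\le j\le m$. The distributions (4) are regular, supported on $[1,H]$, and stochastically decreasing in $\theta$. Moreover, $r_1\le H$, and for $1\le j\le m$,*

$$b_{m-1}\le\frac{mr}{k^2},\qquad\bar p\ge\frac r\zeta,\qquad b_j-b_{j-1}\ge\frac{r_j}{2z_j},\qquad\bar p-b_{j-1}\le\frac{2r_j}{\zeta}.\tag{5}$$

Given a policy, define a *capped run* with the same $\theta$ and the same customers as the real run. While the $j$th unit is on offer and $j<m$, a customer in the capped run accepts $p$ if and only if $p\le\min\{X_t,b_j\}$. After $m-1$ sales, customers behave normally.

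**Lemma 4.** *Let $\theta$ be uniform, and fix a deterministic policy that observes only purchase decisions.*

*(a) Let $j\le m$. Condition on $i_1,\dots,i_{j-1}$ and on the history of the capped run up to its $(j-1)$th sale. Then $i_j,\dots,i_m$ and the variables $U_t$ of later customers are independent and uniform.*

*(b) The real and capped runs coincide with probability at least $1-3/k^2$.*

So, with high probability, any of the first $m-1$ units that are sold go at prices of at most $b_{m-1}$, which are negligible. A seller who sees the WTPs of non-buyers can read the upper tail without selling anything.

**Proposition 2.** *For $T\ge\log H$, there are priors on families of the form (4) for which, uniformly in $T$ as $H\to\infty$:*

*(a) if $q\ge2$ is fixed, then $V/V^r\le(1+o(1))L_{q+1}/L_q$;*

*(b) if $q/\log^*H\to\beta\in(0,\infty)$, then $V/V^r\le\max\{0,1-1/\beta\}+o(1)$.*

### 3.3 Implications

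The two directions of censoring are very unequal. An adaptation of single-sample pricing (Dhangwatnotai et al. 2015) shows that right-censoring alone has bounded cost. We have not optimized the constant.

**Proposition 3.** *For every prior over regular distributions with finite $J(\theta)$, we have $V^r\ge V^{FI}/256$.*

Chen (2014) tightens $V^r$ to bounds $V^{u_i}$, in which left-censoring ends after $i$ refusals. In the worst case, this refinement does not help when $i$ is small relative to the horizon. Also, the diminishing returns to inventory that hold under known demand (Gallego and van Ryzin 1994) can fail by an unbounded factor.

**Corollary 2.** *Fix $q\ge2$. For the priors constructed in Proposition 2(a), as $H\to\infty$:*

*(a) $V/V^{u_i}\le(1+o(1))L_{q+1}/L_q$ whenever $i=o(T)$;*

*(b) $V_T(q+1,\pi)/V_T(q,\pi)\to\infty$.*

## 4. An Approximation Scheme

Below the threshold of Theorem 2, none of the benchmarks need be close to $V$. We therefore approximate (1) directly. Until Theorem 4, the distributions are arbitrary. We assume only that the mean WTP under the prior, $\mathbb EX$, is positive and finite, and that we are given a number $\kappa$ with

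$$\mathbb EX\le\kappa\sup_pR(p,\pi).$$

For WTP in $[1,H]$, one can take $\kappa=1+\log H$. For exponential WTP with a gamma prior of shape $a>1$, one can take $\kappa=(a/(a-1))^a$. Given $\varepsilon\in(0,1)$, set

$$B=q\log(T+1)+\log\frac{6q\kappa}{\varepsilon},\qquad M=\lceil e^B\rceil,\qquad\gamma=\frac{\varepsilon}{3B},\qquad\eta=\frac{\gamma}{2\log_2T}.$$

### 4.1 A Finite Menu

Rounding a price changes what the seller learns, so the menu must depend on the prior. Let $\mu(\theta)=\mathbb E[X\mid\theta]$, and define a measure of total mass $2\,\mathbb EX$ by

$$\nu(S)=\mathbb E\big[(X+\mu(\theta))\mathbf 1\{X\in S\}\big].$$

The *menu* consists of $\infty$ and the quantiles $\inf\{x:\nu([0,x])\ge2i\,\mathbb EX/M\}$ for $i=1,\dots,M-1$.

**Lemma 5.** *Some policy that uses only menu prices earns at least $(1-\varepsilon/3)V$.*

### 4.2 A Short State

Fewer than $q$ prices have been accepted at any decision, so we store them exactly. Refused prices are stored in blocks. To *compress* a sorted block $y_1\le\dots\le y_n$, replace each $y_i$ by $y_{i'}$, where $i'$ is the largest index not exceeding $i$ in the set $\{\lceil(1+\eta)^l\rceil:l=0,1,\dots\}$. A newly refused price forms a block of size one. Whenever two blocks have equal size, we merge them and compress the result. The collection of blocks is the *summary* $\mathbf y$, and $\mathbf y\oplus p$ denotes its update.

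**Lemma 6.** *A summary of at most $T$ refusals is determined by their number and by $O(\gamma^{-1}\log^3T)$ prices. Let $Y$ be the multiset of refused prices. For every distribution $F$, with products counted with multiplicity,*

$$\Big(\prod_{y\in Y}F(y)\Big)^{1+\gamma}\le\prod_{y\in\mathbf y}F(y)\le\prod_{y\in Y}F(y).$$

For accepted prices $\mathbf x$, let $\pi_{\mathbf x,\mathbf y}=\pi\prod_{x\in\mathbf x}\bar F(x|\cdot)\prod_{y\in\mathbf y}F(y|\cdot)$. We solve

$$W_t(\mathbf x,\mathbf y)=\max_{p\in\text{menu}}\Big\{R(p,\pi_{\mathbf x,\mathbf y})+W_{t-1}(\mathbf x,\mathbf y\oplus p)+W_{t-1}([\mathbf x,p],\mathbf y)\Big\},\tag{6}$$

with $W_t=0$ when $t=0$ or $|\mathbf x|=q$. We count as one *operation* an elementary arithmetic step, an evaluation of the integral $R$, or an evaluation of a quantile of $\nu$.

**Theorem 3.** *For every prior with $0<\mathbb EX<\infty$, the policy defined by (6) earns at least $W_T(\emptyset,\emptyset)$, and*

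$$(1-\varepsilon)V\le W_T(\emptyset,\emptyset)\le V.$$

*The state has dimension $O(\varepsilon^{-1}B\log^3T)$, and (6) can be solved in $\exp\big(O(\varepsilon^{-1}B^2\log^3T)\big)$ operations.*

Under regularity, Theorem 2(a) lets us confine this computation to very small $q$.

**Theorem 4.** *For every prior over regular distributions on $[1,H]$, every $T\ge\log H$ and every $q\le T$, a policy earning at least $(1-\varepsilon)V$ can be computed in*

$$\exp\big(O(\varepsilon^{-13}(\log^*T)^2\log^5T)\big)$$

*operations.*

## 5. Extensions and Concluding Remarks

The family (4) has heavy tails, but the $\log^*H$ threshold persists under any fixed polynomial rate of tail decay.

**Proposition 4.** *Fix $\alpha\ge1$. Theorem 2(b) remains true if every distribution must also satisfy $\bar F(p)\le(P(1/2)/p)^\alpha$ for all $p>0$.*

The bounded range for $J$ can also be relaxed. Proposition 1 and Theorem 2(a) hold distribution by distribution. If the parameters with $J(\theta)\notin[A,AH]$ contribute at most a fraction $\varepsilon$ of $V^{FI}$, the guarantees lose at most a factor $1-\varepsilon$. This covers Chen's exponential–gamma model. There $J(\theta)$ is proportional to $1/\theta$, so $H$ depends only on $a$ and $\varepsilon$.

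Our asymptotic statements converge very slowly, and the worst-case priors depend on $H$ and $T$. They should be read as limits on what any policy can guarantee. Their practical content is qualitative: under regular demand, a few units spent on successive markdowns remove even an enormous uncertainty about the price level.

Three questions remain. We have not optimized the term $q^{-1/6}$, which decays more slowly than the regret rates known for bounded problems. We have not treated horizons shorter than $\log H$. Finally, the exponent in Theorem 4 is far too large for practical use, and we do not know whether a polynomial-time scheme exists.

## References

Agarwal, A., S. Agarwal, S. Assadi, S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. COLT.*

Araman, V., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Oper. Res.* **57**(5) 1169–1188.

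Babaioff, M., L. Blumrosen, S. Dughmi, Y. Singer. 2011. Posting prices with unknown distributions. *Proc. Innovations in Computer Science* 166–178.

Babaioff, M., S. Dughmi, R. Kleinberg, A. Slivkins. 2015. Dynamic pricing with limited supply. *ACM Trans. Econom. Comput.* **3**(1). arXiv:1108.4142.

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* **57**(6) 1407–1420.

Braden, D.J., M. Freimer. 1991. Informational dynamics of censored observations. *Management Sci.* **37**(11) 1390–1404.

Chen, L. 2014. Bayesian dynamic pricing with two-sided censored customer willingness-to-pay data. Working paper, Duke University.

Cheung, W.C., D. Simchi-Levi, H. Wang. 2017. Dynamic pricing and demand learning with limited price experimentation. *Oper. Res.* **65**(6) 1722–1731.

Chhabra, M., S. Das, I. Ryzhov. 2018. The promise and perils of myopia in dynamic pricing with censored information. *Proc. IJCAI.*

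Cope, E. 2007. Bayesian strategies for dynamic pricing in e-commerce. *Naval Res. Logist.* **54** 265–281.

Dai, Y., T. Lin, A. Slivkins. 2026. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

Dhangwatnotai, P., T. Roughgarden, Q. Yan. 2015. Revenue maximization with a single sample. *Games Econom. Behav.* **91** 318–333.

Farias, V., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Oper. Res.* **58**(1) 16–29.

Gallego, G., G.J. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* **40**(8) 999–1020.

Kandel, E. 1990. Essays on pricing under uncertainty. Ph.D. thesis, University of Chicago.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proc. FOCS* 594–605.

Lazear, E.P. 1986. Retail pricing and clearance sales. *Amer. Econom. Rev.* **76** 14–32.

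Miltersen, P.B., N. Nisan, S. Safra, A. Wigderson. 1998. On data structures and asymmetric communication complexity. *J. Comput. System Sci.* **57**(1) 37–49.

Myerson, R.B. 1981. Optimal auction design. *Math. Oper. Res.* **6**(1) 58–73.

Tang, W., Y. Wang, M. Zhang. 2026. Pricing query complexity of multiplicative revenue approximation. arXiv:2602.10483.

Wu, C. 2019. Effective heuristics for dynamic pricing and scheduling problems with high dimensionality. Ph.D. thesis, Duke University.

Zhang, Q., W. Wang. 2007. An efficient algorithm for approximate biased quantile computation in data streams. *Proc. CIKM.*

## Appendix

**Proof (Lemma 1)** (a) Every policy has expected revenue at most $J$. Apply Markov's inequality.

(b) For $y<x$, concavity and $\rho(1)\ge0$ give $\rho(x)\ge\frac{1-x}{1-y}\rho(y)\ge(1-x)\rho(y)$.

Next set $\rho(0)=0$, which preserves concavity. Let $x_t$ be the conditional probability that customer $t$ buys. Expected revenue is at most $\sum_t\mathbb E\rho(x_t)$, and $\sum_t\mathbb Ex_t\le q$. Jensen's inequality gives the bound on $J$.

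(c) Sales at prices up to $p$ bring at most $qp$, so $J\le qp+T\sup_{p'>p}p'\bar F(p')$. Hence, for any $0<v<(J-qp)/T$, some $p'>p$ has $p'\bar F(p')\ge v$. Put $y=\bar F(p')$ and $x=v/(p+v)$. If $x\le y$, then $\bar F(p)\ge x$. Otherwise, part (b) gives $\rho(x)\ge(1-x)v=xp$, and again $\bar F(p)\ge x$. Letting $v$ increase to $(J-qp)/T$ yields $F(p)\le1/(1+u)$. Finally, $(1+u)^n\ge1+nu$. $\square$

**Proof (Lemma 2)** The last price on the ladder is $A/c\le J/c$. Let $p$ be the first price that is at most $J/c$. Since $J\le Ae^K$, we have $p\ge Je^{-d}/c$. At this price $nu\ge1/\delta$, so $F(p)^n\le\delta$ by Lemma 1(c). Thus, with probability at least $1-\delta$, a sale occurs and $\hat p\ge Je^{-d}/c$.

The probe is itself a feasible policy. By Lemma 1(a), it sells above $J/\delta$ with probability at most $\delta$. So with probability at least $1-2\delta$,

$$\delta\hat p\le J\le ce^d\hat p.$$

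This range has width $d+\log(c/\delta)$. We have $d\le1+K/(\delta T)$ and $n\ge N/(2g)\ge\delta T/(4K)$. Therefore $c\le5qK/\delta^2$. Since $5e<14$, the width is at most $\psi(K)$. $\square$

**Proof (Proposition 1)** Run $q-1$ successive probes with $\delta=L_q^{-1/2}$. They use $o(T)$ customers, and all succeed with probability $1-o(1)$. The widths are $K_1=L_1$ and $K_{j+1}=\psi(K_j)$. If $j<q$ and $K_j=(1+o(1))L_j$, then $K_j\le2T$, and

$$K_{j+1}=L_{j+1}+O\big(\sqrt{L_q}\big)=(1+o(1))L_{j+1}.$$

On success, the seller thus has a range $[A',A'e^K]$ containing $J$, with $K=(1+o(1))L_q$. At least one unit remains.

Let $\ell=\log K$, $d=\ell-3\log\ell$ and $g=\lceil K/d\rceil$. Form $g$ equal batches from the remaining customers, each of size $n=(1+o(1))T\ell/K$. Offer the price $A'e^{K-id}/\ell$ to batch $i$, and stop at the first sale.

Let $p$ be the first of these prices that is at most $J/\ell$. Then $p\ge Je^{-d}/\ell=J\ell^2/K$. With $u$ as in Lemma 1(c), it follows that $nu\le nJ/(Tp)\le(1+o(1))/\ell$. If any customer in the batch for $p$ has WTP at least $p$, a unit is sold at a price of at least $p$. The expected revenue is therefore at least

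$$p\,\frac{nu}{1+nu}=\frac nT\cdot\frac{J-qp}{1+nu}=(1+o(1))\frac{\log K}{K}\,J.\qquad\square$$

**Proof (Theorem 2(a))** Let $\varepsilon=q^{-1/6}$ and $s=\log^*H\ge2$. By taking $C$ large, we may assume that $q$ exceeds any given absolute constant and that $s/q+12\varepsilon<1$. Since $T\ge\log H$, we have $s\le1+\log^*T\le T^{1/6}$.

*Probing.* Run $s$ probes with $\delta=\varepsilon/s$. Then $\delta T\ge T^{2/3}$ and $1/\delta\le q^{7/6}$. The probes use at most $2\varepsilon T$ customers, and all succeed with probability at least $1-2\varepsilon$. Also,

$$\psi(K)\le\log K+K/(\delta T)+5\log q.$$

For $K\le T$, this is at most $T^{1/3}+6\log T\le\delta T$. Hence the widths satisfy $K_j\le\delta T$ for all $j\ge2$.

Put $\bar L_j=L_j$ for $j<s$ and $\bar L_j=1$ for $j\ge s$. From $K_1=L_1\le T$ we get $K_2\le\bar L_2+2q^{7/6}$. If $j\ge2$ and $K_j\le\bar L_j+2q^{7/6}$, then

$$K_{j+1}\le\log\bar L_j+\log(1+2q^{7/6})+1+5\log q\le\bar L_{j+1}+7\log q.$$

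By induction, $K_{s+1}\le8\log q$. From now on, assume that the probes succeeded, so that $J\in[A',A'q^8]$.

*A good price.* Consider the grid of prices $(1+\varepsilon)^iA'/(2q)$, $i\ge0$, up to $A'q^8$. It has $O(\varepsilon^{-1}\log q)$ points. Let $v(p)=p\min\{q,T\bar F(p)\}$.

By Lemma 1(b), some $x^*\le q/T$ has $T\rho(x^*)\ge(1-\varepsilon)J$. The same lemma shows that $x^\circ=\max\{x^*,\varepsilon q/T\}$ has $T\rho(x^\circ)\ge(1-\varepsilon)^2J$. The number $(1-\varepsilon)^2J/(Tx^\circ)$ is then at most $P(x^\circ)$, and it lies in $[J/(2q),J]$. Rounding it down to the grid gives a price $p^\circ$ with

$$\bar F(p^\circ)\ge\varepsilon q/T,\qquad v(p^\circ)\ge(1-3\varepsilon)J.$$

*Testing.* Let $h=\lceil\varepsilon^{-2}\log^2q\rceil$ and $n=\lceil2hT/(\varepsilon q)\rceil$. Offer each grid price until it has made $h$ sales or has been offered $n$ times. This uses $O(q^{1/2}\log^3q)\le\varepsilon q$ units and $O(Tq^{-1/3}\log^3q)\le\varepsilon T$ customers. Retain the prices that made $h$ sales. If the $h$th sale at $p$ took $\tau_p$ offers, estimate $\bar F(p)$ by $h/\tau_p$. Choose the retained price $\hat p$ with the largest estimated $v$.

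For the analysis, define $\tau_p$ on an unlimited stream of customers whenever $\bar F(p)>0$. The multiplicative Chernoff bounds give

$$\Pr\big(|\tau_p\bar F(p)/h-1|>\varepsilon\big)\le2e^{-\Omega(\varepsilon^2h)}.$$

With probability at least $1-\varepsilon$, no grid price has such a deviation. In that case $p^\circ$ is retained, and

$$v(\hat p)\ge\frac{1-\varepsilon}{1+\varepsilon}\,v(p^\circ)\ge(1-5\varepsilon)J,\qquad\bar F(\hat p)\ge\frac{(1-\varepsilon)h}{n}\ge\frac{\varepsilon q}{4T}.$$

*Selling.* Offer $\hat p$ from now on. With $\lambda=1-s/q-3\varepsilon$, at least $\lambda q$ units and $\lambda T$ customers remain. Let $D=\min\{q,T\bar F(\hat p)\}\ge\varepsilon q/4$. The number of willing customers stochastically dominates a binomial variable $Z$ with mean $\lambda D$. Expected sales are therefore at least

$$\lambda D-\mathbb E|Z-\lambda D|\ge\lambda D-\sqrt D\ge(\lambda-\varepsilon)D.$$

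Accounting for the two failure events, the expected revenue is at least $(1-3\varepsilon)(1-5\varepsilon)(\lambda-\varepsilon)J\ge(1-s/q-12\varepsilon)J$. $\square$

**Proof (Lemma 3)** Let $\chi(w)=w+7\log w$, so that $\chi(w)\le2w$ for $w\ge30$. For $1\le j<m$ we have $w_j\ge k$, and hence $w_{j-1}\le2w_j^6e^{w_j}$. Thus

$$\chi(w_{j-1})\le w_j^7e^{w_j}=e^{\chi(w_j)}.$$

Since $\chi(w_{m-1})\le L_m$, we obtain $\chi(w_0)\le\log H$. In particular, $2z_1\le k_1\le w_0\le T$. The other inequalities $z_j\le z_{j-1}/2$ follow directly from the definitions.

Each $r_j=k^2\exp(w_0-w_j\lfloor\theta/w_j\rfloor)$ is nonincreasing in $\theta$, which gives the stochastic order. Also $r_1\ge\dots\ge r_m\ge k^2$ and $r_j\le re^{w_j}$.

The derivative of $zQ(z)$ is $Q(z)-z\phi(z)$. It decreases on $(0,\zeta)$, is continuous at $\zeta$, and is constant on each interval $(z_j,z_{j-1})$. At $z_j$ with $1\le j<m$, it jumps by $(r_{j+1}-r_j)/z_j\le0$. Since $P(x)=Q(Tx)$, this proves regularity.

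We have $b_0=1$, $b_j-b_{j-1}=r_j(1/z_j-1/z_{j-1})$ and $\bar p-b_m=r/\zeta$. These identities give the last three inequalities in (5). The first follows from $1\le r/k^2$ and from $r_j/z_j\le r/k^2$ for $j<m$. Finally, $r_1$ and $\bar p\le1+2kr_1$ are both at most $3k^3e^{w_0}\le e^{\chi(w_0)}\le H$. $\square$

**Proof (Lemma 4)** (a) The digits of a uniform $\theta$ are independent and uniform. While unit $l<m$ is on offer, a decision in the capped run is determined by $\min\{X_t,b_l\}=Q(\max\{U_t,z_l\})$. This quantity depends on $\theta$ only through $i_1,\dots,i_l$.

Fix a history of length $\tau$ that ends with the $(j-1)$th sale. The event that the capped run begins with this history is determined by $i_1,\dots,i_{j-1}$ and $U_1,\dots,U_\tau$. All the other variables are independent of these.

(b) Fix $j<m$ and condition as in (a). For each later customer $t$, let $p_t$ be the price that she is offered if no further sale occurs before her. The numbers $p_t$ and $b_{j-1}$ are now fixed.

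Suppose that the two runs first differ while unit $j$ is on offer. Then $b_j<p_t\le X_t$ for some $t$. By (5), this requires

$$U_t<z_j\qquad\text{and}\qquad\frac{r_j}{2z_j}\le p_t-b_{j-1}\le\frac{2r_j}{\zeta}.$$

The second condition confines $\log r_j$ to an interval of length $\log(4z_j/\zeta)\le w_j+\log(4k^3)\le2w_j$. The possible values of $\log r_j$ are $w_j$ apart, so at most three of the $k_j$ values qualify. By (a), the two conditions are independent.

Summing over $t$ bounds the probability by $T\cdot(z_j/T)\cdot(3/k_j)\le3/k^3$. Summing over $j<m\le k$ completes the proof. $\square$

**Proof (Proposition 2)** Throughout, $\mathbb E_0$ denotes expectation with $\theta$ uniform, and $\mathrm{Rev}$ is realized revenue.

(a) Let $m=q$, let $k$ be the largest integer with $k+7\log k\le L_q$, and let $\zeta=1/\log k$. Then (3) holds for large $H$, and $k=(1+o(1))L_q$. Take the prior proportional to $1/r$. In every observation system, a policy's Bayesian revenue is the same constant multiple of $\mathbb E_0[\mathrm{Rev}/r]$. Write $b=b_{m-1}$.

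*Two-sided censoring.* By (5), $\mathrm{Rev}/r\le q\bar p/r=O(\log k)$. Lemma 4(b) therefore lets us pass to the capped run, at a cost of $O(k^{-2}\log k)$. In that run, the first $q-1$ sales contribute $O(k^{-2})$.

Condition as in Lemma 4(a) with $j=m$, and let $p_t$ be the prices planned for the last unit. Since $\phi(y)\le r/y^2$ for $y\le z_{m-1}$, we have

$$(p-b)\bar F(p|\theta)\le r/T\quad\text{for all }p>b.$$

No sale is possible if $p-b>2r/\zeta$. The last unit thus contributes at most

$$\frac q{k^2}+\frac1k+\frac1T\sum_t\Pr\Big(\frac1k<\frac{p_t-b}{r}\le\frac2\zeta\Big).$$

Conditionally, $\log r$ is uniform on $k$ points spaced one apart. Each probability is therefore at most $(1+\log(2k/\zeta))/k$. For every policy, we conclude that

$$\mathbb E_0[\mathrm{Rev}/r]\le(1+o(1))\frac{\log k}{k}.$$

*Right-censoring.* Let $\omega=\zeta^{1/4}$. By (5), uniformly for $z\in[\zeta,\omega^{-2}]$,

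$$Q(z)=b+r(1/z-1/z_{m-1})=(1+o(1))\,r/z.$$

Post a price above $H$ to $N=\lceil\omega T\rceil$ customers, and let $Y$ be the largest WTP revealed. With probability at least $1-2\omega-e^{-1/\omega}$, the smallest of their $U_t$ lies in $[1,\omega^{-2}]$. In that case $\omega^2r/2\le Y\le2r$.

Now post $p=Y/\omega^3$ to the other customers. It equals $Q(z)$ for some $z\in[\zeta,3\omega]$. Since $z\to0$, the expected revenue is at least

$$p\big(1-(1-z/T)^{T-N}\big)=(1-o(1))pz=(1-o(1))r.$$

So $\mathbb E_0[\mathrm{Rev}/r]\ge1-o(1)$, which proves (a).

(b) Let $s=\log^*H$, $k=\zeta=s^2$ and $m=s-1-\log^*(2k)$. Since $\log^*L_m=s-m>\log^*(2k)$, we have $L_m>2k$. Thus (3) holds for large $H$, and $m=(1-o(1))s$. Take the prior proportional to $1/\bar p$.

By (5), $b_{m-1}/\bar p\le m/k$. Lemma 4(b) shows that every two-sided censored policy satisfies

$$\mathbb E_0[\mathrm{Rev}/\bar p]\le\max\{0,q-m+1\}+\frac{qm}{k}+\frac{3q}{k^2}=q\big(\max\{0,1-1/\beta\}+o(1)\big).$$

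Under right-censoring, observe $\lceil T/2\rceil$ customers without selling, and let $Y$ be their largest WTP. For $z\le k$, we have $Q(z)=\bar p-rz/k^2\ge(1-z/k)\bar p$. With probability at least $1-e^{-\sqrt k/2}$, some observed $U_t$ is at most $\sqrt k$, and then $Y=(1-o(1))\bar p$.

Post $(1-k^{-1/4})Y$ from then on. This price is at most $Q(k^{3/4})$. The number of remaining customers who would accept it is binomial with mean at least $s^{3/2}/3$. Since $q=O(s)$, all units sell with probability $1-o(1)$. Hence $\mathbb E_0[\mathrm{Rev}/\bar p]\ge(1-o(1))q$. $\square$

**Proof (Theorems 1 and 2(b))** Integrating Proposition 1 and Theorem 2(a) over the prior bounds $V/V^{FI}$ from below. Proposition 2 bounds $V/V^r$ from above, and its priors are $H$-regular by Lemma 3. Now apply (2). $\square$

**Proof (Corollary 1)** A regular distribution has $\rho(x)\le P(1/2)$ for all $x$. This follows from Lemma 1(b) when $x\le1/2$, and from monotonicity of $P$ otherwise. A median in $[1,2]$ therefore gives $1/2\le J\le2T$, so the prior is $4T$-regular. Replacing $T$ by $4T$ does not affect the asymptotic formulas.

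Conversely, build the family (4) with $H=T$. Its medians are $Q(T/2)=1+r_1/T$, which lie in $[1,2]$ by Lemma 3. $\square$

**Proof (Proposition 3)** Let $q'=\min\{q,\lfloor T/2\rfloor\}$ and $n=\lfloor T/(2q')\rfloor$. Then $q'n\ge T/4$ and $q/T\le1/n$. Assign one unit to each of $q'$ groups of $2n$ customers. In each group, observe $n$ WTPs without selling, and offer their maximum to the other $n$ customers.

This maximum can be written as $P(x)$, where $x$ is the minimum of $n$ independent uniform variables on $(0,1)$. With probability at least $1/8$, we have $x\in[1/(4n),1/(2n)]$. For such $x$, Lemma 1(b) and monotonicity of $P$ give $\rho(x)\ge\rho(y)/4$ for all $y\le1/n$. Hence $\rho(x)\ge J/(4T)$. The unit then sells with probability at least $1-(1-x)^n\ge nx/2$. Each group thus earns at least $nJ/(64T)$ in expectation, for a total of at least $J/256$. $\square$

**Proof (Corollary 2)** (a) Post a price above $H$ to the first $i$ customers, and then follow the right-censored policy in the proof of Proposition 2(a). Losing $o(T)$ customers does not change its analysis.

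(b) The prior is supported on distributions on $[1,H]$, so Proposition 1 applies with $q+1$ units. It gives $V_T(q+1,\pi)\ge(1-o(1))(L_{q+2}/L_{q+1})V^r_T(q,\pi)$. By Proposition 2(a), the ratio is at least $(1-o(1))L_qL_{q+2}/L_{q+1}^2$, which diverges. $\square$

**Proof (Lemma 5)** A deterministic policy assigns a price to each *node*, meaning a sequence of fewer than $T$ outcomes with fewer than $q$ sales. Appending a sale identifies each node with a distinct nonempty set of at most $q$ customers. There are therefore at most $(T+1)^q$ nodes. Consider a node with price $p$, earlier accepted prices $x_1,\dots,x_j$, and earlier refused prices $Y$. It contributes

$$\int p\bar F(p|\theta)\prod_{i\le j}\bar F(x_i|\theta)\prod_{y\in Y}F(y|\theta)\,\pi(d\theta)\tag{7}$$

to the expected revenue.

Round every price $p$ up to the nearest menu price $p^+$. By construction, $\nu([p,p^+))\le2\,\mathbb EX/M$. Neither the payment nor the factors $F(y|\theta)$ decrease. Since $p\bar F(p|\theta)\le\mu(\theta)$, the integrand in (7) falls by at most

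$$p\big(\bar F(p|\theta)-\bar F(p^+|\theta)\big)+\mu(\theta)\sum_{i\le j}\big(\bar F(x_i|\theta)-\bar F(x_i^+|\theta)\big).$$

The integral of this expression is at most $2q\,\mathbb EX/M$. Summing over nodes bounds the loss by $\varepsilon\,\mathbb EX/(3\kappa)\le\varepsilon V/3$. There are finitely many menu policies, so the best one earns at least $(1-\varepsilon/3)V$. $\square$

**Proof (Lemma 6)** The block sizes are the powers of two in the binary expansion of the number of refusals. Each block is determined by at most $1+\log_{1+\eta}T$ prices. This gives the size bound.

Suppose that a block has $N$ entries at most $v$ before compression and $N'$ such entries afterwards. Compression only lowers entries, so $N'\ge N$. If $N=0$, then $N'=0$. Otherwise, let $l$ be the least integer with $(1+\eta)^l>N$. Entries with index at least $\lceil(1+\eta)^l\rceil$ stay above $v$. Hence $N'<(1+\eta)^l\le(1+\eta)N$.

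Counts add under merging, and there are at most $\log_2T$ layers of compression. Let $N_Y(v)$ and $N_{\mathbf y}(v)$ count the entries at most $v$ in $Y$ and in the summary. Since $(1+\eta)^{\log_2T}\le e^{\gamma/2}\le1+\gamma$,

$$N_Y(v)\le N_{\mathbf y}(v)\le(1+\gamma)N_Y(v)\quad\text{for all }v.$$

The function $-\log F$ is nonnegative and nonincreasing. Its sum over a multiset equals $\int_0^\infty\#\{y:-\log F(y)>u\}\,du$, and each set in this integral is an initial segment of the prices. Its sum over $\mathbf y$ therefore lies between one and $1+\gamma$ times its sum over $Y$. Exponentiating gives the result. $\square$

**Proof (Theorem 3)** For a menu policy $\sigma$, let $G(\sigma)$ be the sum of (7) over its nodes. Let $\tilde G(\sigma)$ be the same sum with each $Y$ replaced by its summary. The state is updated deterministically, so backward induction shows that (6) maximizes $\tilde G$. By Lemma 6, $\tilde G\le G$. The policy from (6) therefore earns at least $W_T(\emptyset,\emptyset)$, and $W_T(\emptyset,\emptyset)\le V$.

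For every $a\in[0,1]$,

$$a^{1+\gamma}\ge e^{-\gamma B}a-e^{-B},$$

as one sees by treating $a\ge e^{-B}$ and $a<e^{-B}$ separately. Apply this with $a=\prod_{y\in Y}F(y|\theta)$ at each node. Lemma 6 and $p\bar F(p|\theta)\le\mu(\theta)$ give

$$\tilde G(\sigma)\ge(1-\varepsilon/3)G(\sigma)-(T+1)^qe^{-B}\,\mathbb EX\ge(1-\varepsilon/3)G(\sigma)-\varepsilon V/6.$$

Taking $\sigma$ from Lemma 5 yields $W_T(\emptyset,\emptyset)\ge(1-\varepsilon)V$.

A state consists of two counters and $D=O(\varepsilon^{-1}B\log^3T)$ menu prices. There are $M^{O(D)}$ states and at most $M$ actions in each. This gives the operation count. $\square$

**Proof (Theorem 4)** If $q\ge\max\{2\log^*H/\varepsilon,(2C/\varepsilon)^6\}$, the explicit policy of Theorem 2(a) earns at least $(1-\varepsilon)V^{FI}\ge(1-\varepsilon)V$.

Otherwise, use Theorem 3. Let $R^*=\sup_pR(p,\pi)\ge1$. Then $\mathbb EX\le1+\int_1^HR^*\,dp/p$, so we may take $\kappa=1+\log H\le1+T$. Since $\log^*H\le1+\log^*T$, we have $B=O(\varepsilon^{-6}\log^*T\,\log T)$. Substituting this bound gives the result. $\square$

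**Proof (Proposition 4)** The lower bound is inherited from Theorem 2(a). For the upper bound, replace $X$ by $X^{1/\alpha}$ in the proof of Proposition 2(b), and take the prior proportional to $\bar p^{-1/\alpha}$.

The new revenue curve is $\rho(x)^{1/\alpha}x^{1-1/\alpha}$. It is concave, being a weighted geometric mean of nonnegative concave functions. The bound $p\bar F(p)\le P(1/2)$, which follows from the proof of Corollary 1, becomes the required tail condition. The support stays within $[1,H]$.

Purchase decisions are unchanged when prices are transformed in the same way, so Lemma 4 and the right-censored policy carry over. The price ratios in that proof that tend to zero or one still do so when raised to the power $1/\alpha$. $\square$
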